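# Lipschitz Continuity of Amplitude Modifiers: A Simple Proof by Reduction to Real Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An amplitude modifier (AM) changes the magnitudes of a complex vector and keeps its phases. Matsumoto, Uchida and Yatabe bounded its Lipschitz constant by splitting the squared distance into an amplitude term and a phase term, each controlled by its own assumption. This paper gives a proof with no phase term to control. On real inputs, an AM consists of mirror images of one mapping, and a pair of complex inputs behaves as an average of pairs of real inputs. Hence every AM has the same Lipschitz constant as its restriction to nonnegative inputs. The original theorem and its later sharp form follow immediately.

## 1. Introduction

Convergence results for Plug-and-Play (PnP) algorithms often assume a Lipschitz bound on the denoiser [1, 2]. Many audio denoisers are AMs, which apply a deep neural network (DNN) to an amplitude spectrogram and then restore the phase. Since the phase is discontinuous at zero, a bound for the DNN need not carry over to the whole system.

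Matsumoto, Uchida and Yatabe [3, Theorem 4] proved the bound $\max(L_1,L_2)$ when the DNN is $L_1$-Lipschitz and amplifies no element by more than a factor $L_2$. With Yoshino, they later showed that these conditions characterize Lipschitz-continuous AMs. They also showed that the second condition can be replaced by preservation of zeros, and that the AM then has exactly the Lipschitz constant of the DNN [4, Theorems 4 and 5, Proposition 12]. The scalar case appears earlier in Andersson, Carlsson and Perfekt [5, Proposition 4.1]. The proofs in [3] and [5] both isolate a phase term and estimate it using a bound on the gain.

This paper removes that estimate. Its contributions are: (1) a proof that uses only the symmetry of an AM and requires no assumption on the DNN; and (2) a derivation from it of both theorems of [3] and of the sharp constant of [4]. The bounds themselves are due to those papers.

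The tools are standard. They are the gluing of Lipschitz bounds along a segment, and the replacement of a number in $[-1,1]$ by a random sign with that mean, as in randomized rounding [6]. Writing input and output distances as the same convex combination also has a precedent in [5, Theorem 4.2], where it reduces matrices to complex scalars.

**Notation:** $\mathbb R_+=[0,\infty)$, $\mathrm i=\sqrt{-1}$, $\|\cdot\|_2$ is the Euclidean norm, and $\mathbb E$ is expectation. The product $\odot$ and the functions $|\cdot|$, $e^{(\cdot)}$, $\min$, $(\cdot)_+=\max(\cdot,0)$ and $\mathrm{sign}$ act element-wise, where $\mathrm{sign}(z)=z/|z|$ for $z\ne0$ and $\mathrm{sign}(0)=0$.

## 2. Preliminary

### 2.1. Lipschitz Continuity

A mapping $f$ is *$L$-Lipschitz* on a set if $\|f(\mathbf z)-f(\mathbf w)\|_2\le L\|\mathbf z-\mathbf w\|_2$ for all $\mathbf z,\mathbf w$ in that set. The least $L\geq 0$ that works on its whole domain is $\mathrm{Lip}(f)$, with $\mathrm{Lip}(f)=\infty$ if there is none.

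### 2.2. Amplitude Modifier (AM)

The AM generated by $\mathcal A:\mathbb R_+^N\to\mathbb R^N$ is

$$
\mathcal D_{\mathcal A}(\mathbf z)=\mathcal A(|\mathbf z|)\odot\mathrm{sign}(\mathbf z),\qquad \mathbf z\in\mathbb C^N. \tag{1}
$$

Unlike [3], we allow negative values of $\mathcal A$. Let $\mathbf x\in\mathbb R_+^N$, and let $\mathbf u\in\mathbb C^N$ have elements of modulus one. Directly from Eq. (1), even when $\mathbf x$ has zero elements,

$$
\mathcal D_{\mathcal A}(\mathbf u\odot\mathbf x)=\mathbf u\odot\mathcal D_{\mathcal A}(\mathbf x),
\qquad \mathcal D_{\mathcal A}(\mathbf x)\in\mathbb R^N. \tag{2}
$$

## 3. Proposed Proof

This section shows that only nonnegative inputs matter, deduces the theorem of [3], and compares the two proofs.

### 3.1. Nonnegative Inputs Determine the Lipschitz Constant

**Theorem 1.** *Every AM $\mathcal D=\mathcal D_{\mathcal A}$ that is $L$-Lipschitz on $\mathbb R_+^N$ is $L$-Lipschitz on $\mathbb C^N$.*

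*Proof.* **Real inputs.** By Eq. (2) with $\mathbf u\in\{\pm1\}^N$, the mapping $\mathcal D$ is $L$-Lipschitz on each closed orthant. Any segment in $\mathbb R^N$ splits into finitely many subsegments, each lying in a closed orthant. Their lengths add up, so the triangle inequality shows that $\mathcal D$ is $L$-Lipschitz on $\mathbb R^N$.

**Complex inputs.** Let $\mathbf z=e^{\mathrm i\boldsymbol\phi}\odot\mathbf x$ and $\mathbf w=e^{\mathrm i\boldsymbol\psi}\odot\mathbf y$ with $\mathbf x,\mathbf y\in\mathbb R_+^N$. Take random signs $\mathbf s\in\{\pm1\}^N$ with $\mathbb E s_n=\cos(\phi_n-\psi_n)$. For all $\mathbf a,\mathbf b\in\mathbb R^N$,

$$
\|e^{\mathrm i\boldsymbol\phi}\odot\mathbf a-e^{\mathrm i\boldsymbol\psi}\odot\mathbf b\|_2^2=\mathbb E\|\mathbf a-\mathbf s\odot\mathbf b\|_2^2, \tag{3}
$$

since the $n$th term on either side is $a_n^2+b_n^2-2a_nb_n\cos(\phi_n-\psi_n)$. Eqs. (2) and (3) and the real case give

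$$
\|\mathcal D(\mathbf z)-\mathcal D(\mathbf w)\|_2^2
=\mathbb E\|\mathcal D(\mathbf x)-\mathcal D(\mathbf s\odot\mathbf y)\|_2^2
\le L^2\,\mathbb E\|\mathbf x-\mathbf s\odot\mathbf y\|_2^2
=L^2\|\mathbf z-\mathbf w\|_2^2. \qquad\square
$$

The expectation is just a finite weighted average. For example, take $s_n=\pm1$ independently with probabilities $(1\pm\cos(\phi_n-\psi_n))/2$.

### 3.2. The Lipschitz Bound for LipsAM

In [3], an AM is called a *LipsAM* when the following assumption holds.

**Assumption 2.** *There are constants $L_1,L_2\ge0$ such that*

1. *$\mathcal A$ is $L_1$-Lipschitz on $\mathbb R_+^N$;*
2. *$0\le(\mathcal A(\mathbf x))_n\le L_2x_n$ for all $\mathbf x\in\mathbb R_+^N$ and all $n$.*

Following [4], call $\mathcal A$ *zero-preserving* if $(\mathcal A(\mathbf x))_n=0$ whenever $x_n=0$. The second condition implies this property. The next statement therefore contains both [3, Theorem 4] and [4, Proposition 12].

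**Theorem 3.** *If $\mathcal A$ is zero-preserving, then $\mathrm{Lip}(\mathcal D_{\mathcal A})=\mathrm{Lip}(\mathcal A)$. In particular, under Assumption 2,*

$$
\mathrm{Lip}(\mathcal D_{\mathcal A})\le L_1\le\max(L_1,L_2). \tag{4}
$$

*Proof.* For zero-preserving $\mathcal A$, the restriction of $\mathcal D_{\mathcal A}$ to $\mathbb R_+^N$ is $\mathcal A$. Apply Theorem 1. $\square$

### 3.3. Comparison with the Existing Proof

With $\mathbf a=\mathcal A(\mathbf x)$ and $\mathbf b=\mathcal A(\mathbf y)$, the proof in [3] rewrites the squared output distance as

$$
\|\mathbf a-\mathbf b\|_2^2+2\sum_{n=1}^N a_nb_n\bigl(1-\cos(\phi_n-\psi_n)\bigr).
$$

It bounds the first term using $L_1$ and the second using $L_2$, merges the constants, and reassembles the input distance. To reach the sharp constant by this route, one must also show that $L_2$ can be replaced by $L_1$.

The proof of Theorem 1 dispenses with the decomposition, the gain bound, the estimate of the phase term, and the comparison of constants. It carries a single inequality from $\mathbb R_+^N$ to $\mathbb R^N$ to $\mathbb C^N$, and gives the sharp constant directly. It also explains the second condition of Assumption 2, whose only role is to make the mirror images of $\mathcal A$ agree where two orthants meet.

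The proof in [3] is already only a few lines long, and the present one is not shorter in print. The simplification lies in the assumptions and estimates removed. This comparison covers the proofs in [3] and [5]; the appendices of [4] were not examined.

The only computation left is Eq. (3). Some use of the Euclidean structure is unavoidable, because the theorem can fail for other phase-invariant norms.

**Example 4** (Maximum norm). The mapping $\mathcal A(x_1,x_2)=(\min(x_1,x_2),0)$ satisfies the $\ell_\infty$ version of Assumption 2 with $L_1=L_2=1$. For $\mathbf z=(5,5)$ and $\mathbf w=(4+3\mathrm i,2)$, however,

$$
\|\mathcal D_{\mathcal A}(\mathbf z)-\mathcal D_{\mathcal A}(\mathbf w)\|_\infty=\Bigl|5-\frac{8+6\mathrm i}{5}\Bigr|=\sqrt{13}>\sqrt{10}=\|\mathbf z-\mathbf w\|_\infty .
$$

## 4. Application to Denoiser Architectures

### 4.1. LipsAM-SE and LipsAM-RE

Given $\mathcal S,\mathcal R:\mathbb R_+^N\to\mathbb R^N$, the signal estimator (LipsAM-SE) and the residual estimator (LipsAM-RE) of [3] are the AMs generated by

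$$
\mathcal A_{\rm SE}(\mathbf x)=(\min(\mathcal S(\mathbf x),\mathbf x))_+,\qquad
\mathcal A_{\rm RE}(\mathbf x)=(\mathbf x-(\mathcal R(\mathbf x))_+)_+ .
$$

For completeness, we derive their bounds. The element-wise estimates are essentially those of [3].

**Theorem 5** ([3, Theorem 5]). *For Lipschitz-continuous $\mathcal S$ and $\mathcal R$,*

$$
\mathrm{Lip}(\mathcal D_{\mathcal A_{\rm SE}})\le\sqrt{\mathrm{Lip}(\mathcal S)^2+1},\qquad
\mathrm{Lip}(\mathcal D_{\mathcal A_{\rm RE}})\le\mathrm{Lip}(\mathcal R)+1 .
$$

*Proof.* Both generating mappings are zero-preserving, so by Theorem 3 it suffices to bound their Lipschitz constants. The function $(\cdot)_+$ is 1-Lipschitz, and a minimum changes by at most the larger change in its arguments. Thus, element-wise,

$$
\begin{aligned}
|\mathcal A_{\rm SE}(\mathbf x)-\mathcal A_{\rm SE}(\mathbf y)|^2&\le|\mathcal S(\mathbf x)-\mathcal S(\mathbf y)|^2+|\mathbf x-\mathbf y|^2,\\
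|\mathcal A_{\rm RE}(\mathbf x)-\mathcal A_{\rm RE}(\mathbf y)|&\le|\mathcal R(\mathbf x)-\mathcal R(\mathbf y)|+|\mathbf x-\mathbf y|.
\end{aligned}
$$

Sum the first inequality over the elements. In the second, take norms and use the triangle inequality. $\square$

### 4.2. Conditions Used in Plug-and-Play Algorithms

Because Theorem 3 allows negative values, it also applies to linear combinations with the identity $\mathrm{Id}$.

**Corollary 6.** *If $\mathcal A$ is zero-preserving and $\alpha,\beta\in\mathbb R$, then*

$$
\mathrm{Lip}(\alpha\mathcal D_{\mathcal A}+\beta\,\mathrm{Id})=\mathrm{Lip}(\alpha\mathcal A+\beta\,\mathrm{Id}).
$$

*Proof.* The mapping $\alpha\mathcal A+\beta\,\mathrm{Id}$ is zero-preserving and generates the AM $\alpha\mathcal D_{\mathcal A}+\beta\,\mathrm{Id}$. Apply Theorem 3. $\square$

The choice $(\alpha,\beta)=(-1,1)$ covers the residual bound used in [1]. The choice $(2,-1)$ covers firm nonexpansiveness, i.e., $\mathrm{Lip}(2\mathcal D_{\mathcal A}-\mathrm{Id})\le1$, used in [2]. Both conditions can therefore be checked on amplitudes alone.

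## 5. Conclusion

Reflection extends a Lipschitz bound for an AM from nonnegative to real inputs, and averaging over signs extends it to complex inputs. These two steps prove the LipsAM theorem with its sharp constant, without estimating a phase term or using the value of $L_2$.
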